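\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\Ai}{Ai}
\newcommand{\mc}{\mathcal}
\newcommand{\bphi}{\overline{\phi}}
\newcommand{\hP}{\widehat{\Phi}}
\newcommand{\tP}{\widetilde{\Phi}}

\begin{document}

\title{\textbf{\Large Quickest Detection with a Finite Stockpile of Observation Rights}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract:}
We consider the Bayesian Wiener disorder problem when every observation uses up a right, rights arrive at Poisson rate $\mu$, and at most $B$ of them can be kept in stock. We ask how large a stockpile is worth having. Uniformly in $\mu$ and $B$, we show that the risk in excess of the continuous observation risk has order
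\[
\mu^{-2}+\mu^{-1}\exp\left\{-(B/8)^{1/2}-\gamma(B/8)^{1/6}+O(\log B)\right\},
\]
where $\gamma$ is an explicit multiple of the first zero of the Airy function. Saving rights therefore improves the excess risk from $\mu^{-1}$ to $\mu^{-2}$, and the capacity needed for this is asymptotically $8\log^2\mu$, whatever the parameters of the model. An explicit strategy attains the bound.}

\section{INTRODUCTION}

The Bayesian theory of quickest detection goes back to Shiryaev (1963). In its continuous time form, an agent watches a Brownian motion $X$ which acquires a drift $\alpha>0$ at a hidden time $\Theta$. This time equals zero with probability $\pi<1$, and is otherwise exponential with rate $\lambda$. The agent chooses an alarm time $\tau$ to minimize the false alarm probability plus $c$ times the expected delay. If he sees the whole path, he should stop when the posterior odds of disorder reach a threshold $\bphi$.

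Many authors have since limited the agent's access to $X$. Dayanik (2010) fixes the observation times in advance. Observations carry a price in Banerjee and Veeravalli (2012), Dalang and Shiryaev (2015), and Bayraktar et al.\ (2022). Bayraktar and Kravitz (2015) ration them instead. In their stochastic arrival model, observation rights are delivered by a Poisson process of rate $\mu$, and unused rights accumulate without limit. They construct optimal strategies by means of jump operators. In their Remark 4.2 they predict slow convergence to the continuous observation problem as $\mu\to\infty$, pointing to a table whose empirical exponent is near $1/2$.

A sensor which harvests its energy can store only so much of it. Geng et al.\ (2014) include a finite capacity in a discrete time model. They prove that spending every right at once is first order optimal as the false alarm probability vanishes, so that the capacity plays no role at that order. In related optimal stopping problems, Dupuis and Wang (2002, 2005) find that restricting decisions to Poisson times, or to a grid, costs an amount proportional to the mean spacing. None of these results says what is gained by holding rights in reserve, or how many should be held.

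We answer both questions for the model of Bayraktar and Kravitz. With any fixed capacity the excess risk has order $\mu^{-1}$, and with unlimited capacity it has order $\mu^{-2}$. We find its order for every intermediate capacity $B$, up to a power of $B$. In particular, the rate $\mu^{-2}$ is first reached at
\[
B=8\log^2\mu-4\cdot3^{5/3}a\,(\log\mu)^{4/3}+O(\log\mu\,\log\log\mu),
\]
where $-a=-2.338\ldots$ is the largest zero of the Airy function.

Several ideas in the proof come from other subjects. The term $\mu^{-2}$ is caused by the unobserved area under a Brownian bridge, the mechanism behind the lower bounds for approximating diffusions in Clark and Cameron (1980) and M\"uller-Gronbach (2004). Time steps which shrink near a boundary are used in simulation by Hoel and Ragunathan (2024), and steps proportional to a squared distance by Neuenkirch et al.\ (2019). Those papers bound the expected number of steps. A stockpile imposes a bound along every path, and this is what determines our constants. Bartroff (2006) optimizes the stages for crossing a distant boundary, a regime governed by the drift. Root-exponential accuracy from points clustering at a singularity is familiar from Newman (1964). The device of trapping a recursion between perturbed Airy functions appears in Elvey Price et al.\ (2021).

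The paper is organized as follows. Section \ref{s2} formulates the problem and states the main result. Section \ref{s3} splits the excess risk into two parts and obtains the lower bound $\mu^{-2}$. Section \ref{s4} introduces two barrier functions and gives the lower bound for a finite stockpile. Section \ref{s5} describes a strategy which matches these bounds. The longer proofs are collected in Sections \ref{p3}, \ref{p4} and \ref{p5}.

\section{THE FINITE STOCKPILE PROBLEM: SETUP, ORDER OF THE EXCESS RISK}\label{s2}

We work under the usual reference measure $P$. Under it, $X$ is a standard Brownian motion and $N$ is an independent Poisson process of rate $\mu$. Put
\begin{equation}\label{flow}
\mc E_t\triangleq e^{\alpha X_t+(\lambda-\alpha^2/2)t},\qquad
\Phi_t\triangleq\mc E_t\Big(\phi+\lambda\int_0^t\mc E_y^{-1}dy\Big),
\end{equation}
so that $d\Phi_t=\lambda(1+\Phi_t)dt+\alpha\Phi_tdX_t$. This is the odds process under continuous observation. We write $E^\phi$ to display its starting point, which is otherwise $\phi_0\triangleq\pi/(1-\pi)$.

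\begin{definition}
A strategy consists of finite times $0=\psi_0\le\psi_1\le\cdots$ and a random index $\nu\in\{1,2,\ldots,\infty\}$. The agent observes $X_{\psi_k}$ for $1\le k<\nu$ and sounds the alarm at $\tau=\psi_\nu$. We set $\psi_k=\tau$ for $k\ge\nu$, and $\tau=\infty$ if $\nu=\infty$. For each $k\geq0$, $\psi_{k+1}$ must be a stopping time of the filtration
\[
\big(\sigma(\psi_i,X_{\psi_i}:i\le k)\vee\mc F^N_t\big)_{t\ge0},
\]
and the event $\{\nu=k+1\}$ must be known in this filtration at time $\psi_{k+1}$.

Let $B\in\{1,2,\ldots,\infty\}$. The stock starts at zero. It rises by one at each jump of $N$, unless it already equals $B$, and it falls by one at each observation. A right may be spent at the instant it is stored. The strategy belongs to $\mathfrak O_B$ if the stock is never negative.
\end{definition}

The agent may revise his plan whenever a right arrives, as he does in Corollary 4.1 of Bayraktar and Kravitz (2015), and $B=\infty$ is their infinite horizon problem. By the standard change of measure, also used in that paper, the Bayes risk of a strategy is
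\[
1-\pi+(1-\pi)c\,E\int_0^\tau e^{-\lambda t}\Big(\Phi_t-\frac\lambda c\Big)dt.
\]
Let $V_{\mu,B}(\phi_0)$ be the infimum of this expectation over $\mathfrak O_B$. Let $v(\phi_0)$ be its infimum over all stopping times of $X$. Both vanish if $\phi_0\ge\bphi$, so we fix $0\le\phi_0<\bphi$ and study the excess risk
\[
\Delta(\mu,B)\triangleq V_{\mu,B}(\phi_0)-v(\phi_0).
\]
A larger capacity leaves a larger stock along every path, so $\Delta$ is nonincreasing in $B$. Define
\begin{equation}
\Lambda(b)\triangleq\Big(\frac b8\Big)^{1/2}+\gamma\Big(\frac b8\Big)^{1/6},\qquad
\gamma\triangleq\frac{3^{5/3}}4\,a\approx3.65.
\end{equation}
Throughout, $C$ denotes a positive constant depending only on $\lambda,\alpha,c,\phi_0$, and $C_0$ denotes an absolute constant. Both may change from line to line. The following is our main result.

\begin{proposition}\label{main}
There is an absolute constant $K$ such that, for all $\mu\ge1$ and $1\le B\le\infty$,
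\[
\frac1C\left(\frac1{\mu^2}+\frac{B^{-K}e^{-\Lambda(B)}}\mu\right)
\le\Delta(\mu,B)\le
C\left(\frac1{\mu^2}+\frac{B^{K}e^{-\Lambda(B)}}\mu\right).
\]
The terms containing $B$ are read as zero when $B=\infty$.
\end{proposition}

\begin{proof}
Take $K=p+3$, with $p$ from Lemma \ref{key}. The lower bound follows from Propositions \ref{floor} and \ref{lower}. For large $\mu$ and $B\le B_\mu\triangleq\lceil9\log^2\mu\rceil$, the upper bound is Proposition \ref{upper}. Since $\Lambda(B_\mu)\ge\sqrt{9/8}\,\log\mu$, that proposition gives $\Delta(\mu,B_\mu)\le C\mu^{-2}$, and monotonicity covers $B>B_\mu$. For bounded $\mu$ it suffices to stop at once, which gives $\Delta\le1/c$.
\end{proof}

\begin{corollary}\label{cor}
Let $\mu\to\infty$ and write $L=\log\mu$.
\begin{itemize}
\item[(a)] $\Delta(\mu,B)\asymp\mu^{-1}$ for each fixed finite $B$, while $\Delta(\mu,\infty)\asymp\mu^{-2}$.
\item[(b)] If $B/L^2\to\beta\in[0,\infty]$, then $\Delta(\mu,B)=\mu^{-\min\{1+\sqrt{\beta/8},\,2\}+o(1)}$.
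\item[(c)] Put $B_\pm\triangleq8L^2-16\gamma L^{4/3}\pm48KL\log L$. The ratio $\Delta(\mu,B)/\Delta(\mu,\infty)$ stays bounded if $B\ge B_+$, and tends to infinity if $B\le B_-$.
\end{itemize}
\end{corollary}

\begin{proof}
Parts (a) and (b) are immediate. For (c), expansion gives $\Lambda(B_\pm)=L\pm3K\log L+o(1)$, while $B_\pm^K\asymp L^{2K}$. Apply Proposition \ref{main} at $\lceil B_+\rceil$ and $\lfloor B_-\rfloor$, and use monotonicity.
\end{proof}

\begin{remark}
A strategy which spends each right on arrival belongs to $\mathfrak O_1$. Its excess risk is therefore at least $C^{-1}\mu^{-1}$, whatever alarm rule it uses. We do not identify the power of $B$ in Proposition \ref{main}. Also, since $16\gamma\approx58$, part (c) should not be used as a sizing rule for moderate $\mu$.
\end{remark}

\section{COMPARISON WITH THE CONTINUOUS OBSERVATION PROBLEM}\label{s3}

\subsection{Shiryaev's Solution and the Distance to the Threshold}

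We recall the classical solution (Peskir and Shiryaev, 2006, Section 22), written in terms of odds. The threshold satisfies $\bphi>\lambda/c$. The function $v$ is $C^1$, takes values in $[-1/c,0]$, and vanishes on $[\bphi,\infty)$. For $\phi\neq\bphi$,
\begin{equation}\label{ode}
\frac{\alpha^2}2\phi^2v''+\lambda(1+\phi)v'-\lambda v+\phi-\frac\lambda c
=g(\phi)\triangleq\Big(\phi-\frac\lambda c\Big)1_{\{\phi>\bphi\}}.
\end{equation}
On $(0,\bphi)$, with $\rho=2\lambda/\alpha^2$,
\[
-v''(\phi)=\frac2{\alpha^2}\int_0^\infty e^{-\rho y}(1+\phi y)^{-\rho-2}dy\in[C^{-1},C].
\]
We measure the distance to the threshold by $D(\phi)\triangleq\alpha^{-1}\log(\bphi/\phi)$. Then
\begin{equation}\label{quad}
C^{-1}\big(D(\phi)^+\wedge1\big)^2\le|v(\phi)|\le C\big(D(\phi)^+\big)^2.
\end{equation}

Let $\mc G_t\triangleq\mc F^X_t\vee\sigma(N)$, so that all arrival times are known at time zero. In this filtration $\mathbb G$, $X$ is still a Brownian motion. Since $\phi v'(\phi)$ is bounded, It\^o's formula and \eqref{ode} give, for every $\mathbb G$-stopping time $\tau$,
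\begin{equation}\label{regret}
\begin{split}
\mc R(\tau)&\triangleq E\int_0^\tau e^{-\lambda t}\Big(\Phi_t-\frac\lambda c\Big)dt-v(\phi_0)\\
&=E\left[\int_0^\tau e^{-\lambda t}g(\Phi_t)dt+e^{-\lambda\tau}|v(\Phi_\tau)|\right].
\end{split}
\end{equation}
Here and below, terminal terms vanish on $\{\tau=\infty\}$. Thus $\Delta(\mu,B)$ is the infimum of $\mc R(\tau)$ over $\mathfrak O_B$.

\subsection{The Two Costs of a Gap Between Observations}

If the odds start at $\phi$, a single observation at time $h$ changes them to
\[
\tP_h\triangleq E^\phi[\Phi_h\mid X_h]\triangleq j(h,\phi,X_h).
\]
By \eqref{flow},
\begin{equation}\label{below}
\Phi_h\wedge\tP_h\ge\phi\,e^{\alpha X_h-\alpha^2h/2}.
\end{equation}
Moreover, if $x=D(\phi)\le1$ and $h\le1$, then
\begin{equation}\label{incr}
\begin{split}
|D(\Phi_h)-x+X_h|&\le Ch\,e^{\alpha\sup_{t\le h}|X_t|},\\
|D(\tP_h)-x+X_h|&\le Ch\,e^{\alpha|X_h|}.
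\end{split}
\end{equation}
Both bounds follow by taking logarithms in \eqref{flow}. For the second, the Brownian bridge formula gives $E[\mc E_t^{-1}\mid X_h]\le Ce^{\alpha|X_h|}$ for $t\le h$.

Define $\delta\triangleq\delta_1+\delta_2$, where
\[
\delta_1(h,\phi)\triangleq E^\phi\int_0^he^{-\lambda t}g(\Phi_t)dt,\qquad
\delta_2(h,\phi)\triangleq e^{-\lambda h}E^\phi\big[v(\tP_h)-v(\Phi_h)\big].
\]
The first term is the cost of crossing the threshold unnoticed. The second is the cost of not seeing the path inside the gap, and it is nonnegative because $v$ is concave.

\begin{lemma}\label{decomp}
Let $0=\psi_0\le\psi_1\le\cdots$ be finite times with limit $\tau$, eventually constant on $\{\tau<\infty\}$. Suppose that each $\psi_{k+1}$ is measurable with respect to $\mc H_k\triangleq\sigma(N,X_{\psi_1},\ldots,X_{\psi_k})$. (These conditions hold for all strategies in $\mathfrak O_\infty$.) Put $h_k=\psi_{k+1}-\psi_k$ and $\hP_k=E[\Phi_{\psi_k}\mid\mc H_k]$. Then $\hP_{k+1}=j(h_k,\hP_k,X_{\psi_{k+1}}-X_{\psi_k})$, and
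\begin{equation}\label{sum}
\mc R(\tau)=E\Big[\sum_{k\ge0}e^{-\lambda\psi_k}\delta(h_k,\hP_k)+e^{-\lambda\tau}|v(\hP_\infty)|\Big],
\end{equation}
where $\hP_\infty$ is the final value of $\hP_k$ on $\{\tau<\infty\}$.
\end{lemma}

\begin{proof}See Section \ref{p3}.\end{proof}

\begin{lemma}\label{gap}
Let $x=D(\phi)$ and $h>0$.
\begin{itemize}
\item[(a)] If $x>0$, then $\delta_1(h,\phi)\le Ch\,e^{-(x\wedge1)^2/(2h)}$.
\item[(b)] If $0<x\le1$ and $0<s\le1/2$, then $\delta_1(sx^2,\phi)\ge C^{-1}x^2s^{5/2}e^{-1/(2s)}$.
\item[(c)] $\delta_2(h,\phi)\le Ch^3$. For each $\phi_1<\bphi$ there is $h_*>0$ such that $\delta_2(h,\phi)\ge C^{-1}h^3$ whenever $\phi\le\phi_1$ and $h\le h_*$.
\end{itemize}
\end{lemma}

\begin{proof}See Section \ref{p3}.\end{proof}

The cost $\delta_2$ alone limits what any stockpile can achieve.

\begin{proposition}\label{floor}
For $\mu\ge1$, $\Delta(\mu,\infty)\ge C^{-1}\mu^{-2}$.
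\end{proposition}

\begin{proof}See Section \ref{p3}.\end{proof}

\section{SPENDING THE STOCKPILE: BARRIER FUNCTIONS, A LOWER BOUND}\label{s4}

\subsection{Discussion of the Scales}

This subsection is motivation only. Within distance $\mu^{-1/2}$ of the threshold, rights arrive too slowly to help, and the agent must draw on his stock. At distance $u$, in suitable units, a wait of length $su^2$ costs about $u^2e^{-1/(2s)}$. It also reduces the mean of $u^q$ by the fraction $q(1-q)s/2$. This fraction is largest at $q=1/2$, the critical exponent in Hardy's inequality, where it equals $s/8$.

Suppose, then, that the loss with $b$ rights in hand is $e^{-\Lambda(b)}\sqrt u$. Balancing one step requires
\[
\Lambda'(b)\approx\frac s8,\qquad \frac1{2s}\approx\Lambda(b)+\frac32\log u.
\]
Without the logarithm, these relations give $\Lambda(b)^2\approx b/8$. The logarithm acts as a potential which is linear in $\log u$, and this brings in the Airy function.

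\subsection{Defining the Barriers, and the Lower Bound}

We use the following standard facts (Olver et al., 2010, Chapter 9). The Airy function satisfies $\Ai''(z)=z\Ai(z)$ and $|\Ai|<0.54$. It is negative on $[-4,-a)$ and positive on $(-a,\infty)$, and its zero at $-a$ is simple. Each of its derivatives is bounded on $[-4,\infty)$, and $|\Ai'|\le1$ on $[-a,\infty)$. Finally, $\Ai>0.135$ on $[-1,1]$, and $\Ai(z)\le e^{-z}$ for large $z$.

For real $b\ge1$ and $u>0$, define
\[
\epsilon(b)\triangleq\big(6\Lambda'(b)\big)^{1/3},\qquad
z(b,u)\triangleq\epsilon\log\frac1u-a,\qquad
s(b,u)\triangleq\frac43\epsilon^3(1+4\epsilon^2z).
\]
With $\ell=\sqrt{b/8}$, we have $\epsilon^3=\frac3{8\ell}\big(1+\frac\gamma3\ell^{-2/3}\big)$. Hence, as $b\to\infty$,
\begin{equation}\label{eps}
\epsilon^6\sim\frac9{8b},\qquad\epsilon^3\Lambda\to\frac38,\qquad
\epsilon'=O(\epsilon/b),\qquad\epsilon''=O(\epsilon/b^2).
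\end{equation}
We use $s$ only for large $b$ and $-3\le z\le\epsilon^{-2}$, and there $s\asymp b^{-1/2}$. Since $3^{2/3}a=4\gamma/3$,
\[
\frac3{8\epsilon^3}+\frac{3a}{2\epsilon}
=\ell-\frac\gamma3\ell^{1/3}+3^{2/3}a\,\ell^{1/3}+o(1)=\Lambda(b)+o(1).
\]
The identity $(1+y)^{-1}=1-y+y^2/(1+y)$ now yields
\begin{equation}\label{balance}
u^2e^{-1/(2s)}=\sqrt u\,\exp\Big\{-\Lambda(b)-\frac{6\epsilon z^2}{1+4\epsilon^2z}+o(1)\Big\},
\end{equation}
where the $o(1)$ depends only on $b$.

Given constants $M$ and $p$, set
\[
G^\pm\triangleq\Ai(z)\pm M\epsilon z,\qquad
m^\pm\triangleq b^{\pm p}e^{-\Lambda(b)}\sqrt u,\qquad
W^\pm\triangleq m^\pm G^\pm.
\]
These are functions of $(b,u)$. The next lemma shows that $W^+$ is a supersolution and $W^-$ a subsolution for the same waiting rule $s$. A shorter wait is charged only a fraction $\theta$ of a right. This will let us treat arbitrary strategies in the lower bound.

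\begin{lemma}\label{key}
There are absolute constants $M,p\ge2$ and an integer $b_*$ with the following property. Fix a sign, and suppose that $b\ge b_*$, $-3\le z(b,u)\le\epsilon^{-2}$ and $G^\pm(b,u)\ge0$. Let $0<\theta\le1$, and let $\xi$ be centered normal with variance $\theta s$. Let $u'$ be a random variable and $A$ an event such that $P(A^c)\le2e^{-1/(8\theta s)}$ and
\[
|\xi|\le\frac12,\qquad\Big|\frac{u'}u-1-\xi\Big|\le\frac\theta b\qquad\text{on }A.
\]
Then $u/3\le u'\le2u$ and $z(b-\theta,u')\ge-4$ on $A$, and
\begin{equation}\label{step}
\pm\Big(W^\pm(b,u)-E\big[W^\pm(b-\theta,u');A\big]\Big)\ge\frac\theta b\,m^\pm(b,u)(1+z^2).
\end{equation}
\end{lemma}

\begin{proof}See Section \ref{p4}.\end{proof}

From now on $M$ and $p$ are fixed. We will enlarge $b_*$ finitely many times, always to an absolute constant, so that estimates valid for large $b$ hold for $b\ge b_*$. In particular, $s\le1/2$ in the range of Lemma \ref{key}.

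\begin{lemma}\label{shape}
There are absolute constants $0<u_0<1<U$ such that the following hold for $b\ge b_*$.
\begin{itemize}
\item[(a)] If $z\ge-4$ and $G^->0$, then $-3\le z\le\log b\le\epsilon^{-2}$, $e^{-\Lambda(b)/2}\le u\le U$, and $G^-\le1$.
\item[(b)] If $0<u\le u_0$, then $\epsilon\le G^+\le2\epsilon\log(1/u)$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $\kappa_0>0$ with $|\Ai(z)|\ge\kappa_0|z+a|$ on $[-4,1]$, and recall that $z+a=\epsilon\log(1/u)$.

(a) If $u>1$, then $0<G^-\le\epsilon(4M-\kappa_0\log u)$. Thus $u\le U\triangleq e^{4M/\kappa_0}$, and so $z\ge-3$ for large $b$. If $z>\log b$, then $\Ai(z)\le1/b<M\epsilon z$, which is excluded. Hence $\log(1/u)\le(a+\log b)/\epsilon\le\Lambda(b)/2$. Lastly, $G^-\le0.54+3M\epsilon\le1$.

(b) The upper bound holds because $\Ai(z)\le z+a$ and $M\epsilon\le1$. If $z\ge1$, then $G^+\ge M\epsilon$. If $z\le1$, then $G^+\ge\epsilon(\kappa_0\log(1/u)-Ma)$, which is at least $\epsilon$ when $u_0$ is small.
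\end{proof}

\begin{proposition}\label{lower}
For $\mu\ge1$ and $1\le B<\infty$, $\Delta(\mu,B)\ge C^{-1}\mu^{-1}B^{-p-3}e^{-\Lambda(B)}$.
\end{proposition}

\begin{proof}See Section \ref{p4}.\end{proof}

\begin{remark}
The only restriction on information used in that proof is that $\psi_{k+1}$ is $\mc G_{\psi_k}$-measurable. The bound therefore remains true if the agent knows the arrival times in advance and each observation reveals the entire past of $X$.
\end{remark}

\section{A NEAR-OPTIMAL STRATEGY FOR THE FINITE STOCKPILE PROBLEM}\label{s5}

Fix $0<u_1<u_0/2$ so small that
\begin{equation}\label{u1}
2\sqrt u\log(1/u)\le\tfrac12\sqrt{u_0/2}\qquad\text{for }0<u\le u_1.
\end{equation}
Let $\eta$ be standard exponential and $Z$ an independent standard normal variable. Since $Ee^{\sqrt\eta Z/2}=8/7$, we may fix $Y\ge8$ with
\begin{equation}\label{Y}
E\big[e^{\sqrt\eta Z/2}\wedge e^{Y/2}\big]>9/8.
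\end{equation}
Put $r\triangleq YB/(u_1\sqrt\mu)$. After each observation the agent updates his odds $\hP$ by the recursion in Lemma \ref{decomp} and computes $u=D(\hP)/r$. He alternates between two modes, beginning with the first.

\medskip
\noindent\textbf{Patrol.} Wait until the stock equals $B$, and observe. If $u>u_1$, repeat. Otherwise set a counter $b=B-1$ and begin a pursuit.

\medskip
\noindent\textbf{Pursuit.}
\begin{itemize}
\item[(1)] If $u>u_0/2$, begin a new patrol.
\item[(2)] Otherwise, if $b\le b_*$ or $u\le e^{-\Lambda(b)}$, sound the alarm.
\item[(3)] Otherwise, wait for time $s(b,u)(ru)^2$, observe, lower $b$ by one, and go to (1).
\end{itemize}

During a pursuit the stock is at least $b$, so this strategy belongs to $\mathfrak O_B$.

\begin{proposition}\label{upper}
For all sufficiently large $\mu$ and all $1\le B\le\lceil9\log^2\mu\rceil$, this strategy satisfies
\[
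\mc R(\tau)\le C\big(\mu^{-2}+\mu^{-1}B^{p+2}e^{-\Lambda(B)}\big).
\]
\end{proposition}

\begin{proof}See Section \ref{p5}.\end{proof}

\section{PROOFS FROM SECTION 3}\label{p3}

\begin{proof}[Proof of Lemma \ref{decomp}]
By induction, $\psi_k$ is a $\mathbb G$-stopping time and $\mc H_k\subset\mc G_{\psi_k}$. The increments of $X$ after $\psi_k$ are independent of $\mc G_{\psi_k}$, and $h_k$ is $\mc H_k$-measurable. By \eqref{flow}, $\Phi_{\psi_k+t}$ is an affine function of $\Phi_{\psi_k}$ whose coefficients depend only on those increments. When conditioning it on $\mc H_k$ or $\mc H_{k+1}$, we may therefore replace $\Phi_{\psi_k}$ by $\hP_k$. This proves the recursion.

By It\^o's formula and the definition of $\delta$,
\[
E^\phi\Big[\int_0^he^{-\lambda t}\Big(\Phi_t-\frac\lambda c\Big)dt+e^{-\lambda h}v(\tP_h)\Big]=v(\phi)+\delta(h,\phi).
\]
It follows that
\begin{multline*}
E\Big[\int_{\psi_k}^{\psi_{k+1}}e^{-\lambda t}\Big(\Phi_t-\frac\lambda c\Big)dt+e^{-\lambda\psi_{k+1}}v(\hP_{k+1})\,\Big|\,\mc H_k\Big]\\
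=e^{-\lambda\psi_k}\big(v(\hP_k)+\delta(h_k,\hP_k)\big).
\end{multline*}
Take expectations and sum over $k<n$. Monotone and bounded convergence give \eqref{sum} as $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{gap}]
(a) Let $T$ be the time at which $\Phi$ first hits $\bphi$. The process $e^{-\lambda t}(1+\Phi_t)$ is a martingale, and $g(\Phi_t)\le(1+\Phi_t)1_{\{T\le t\}}$. Hence
\[
\delta_1(h,\phi)\le(1+\bphi)\,h\,P^\phi(T\le h).
\]
This probability increases with $\phi$, so we may assume that $x\le1$. While $D(\Phi)$ stays in $(0,2x)$, it equals $x-X$ plus a drift of rate at most $C$ in absolute value. Leaving this interval by time $h$ requires $\sup_{t\le h}|X_t|\ge x-Ch$. Therefore
\[
P^\phi(T\le h)\le2e^{-((x-Ch)^+)^2/(2h)}\le2e^{Cx}e^{-x^2/(2h)}.
\]

(b) Let $h=sx^2$ and $(1-s)h\le t\le h$. By \eqref{below}, $\Phi_t>\bphi$ as soon as $X_t/\sqrt t$ exceeds $y\triangleq(x+\alpha t/2)/\sqrt t$. Here $1\le y^2\le1/s+C$. The Gaussian tail bound gives $P^\phi(\Phi_t>\bphi)\ge C^{-1}\sqrt s\,e^{-1/(2s)}$. These values of $t$ fill an interval of length $s^2x^2$, and $g\ge\bphi-\lambda/c>0$ above the threshold.

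(c) For $h\ge1$ the upper bound holds because $v$ is bounded. Let $h\le1$ and $\Xi=\Phi_h-\tP_h$. Since $E^\phi[v'(\tP_h)\Xi]=0$, the bounds on $v''$ give
\begin{equation}\label{var}
C^{-1}E^\phi\big[\Xi^2;\Phi_h\vee\tP_h\le\bphi\big]\le\delta_2(h,\phi)\le CE^\phi[\Xi^2].
\end{equation}
The term $\phi\mc E_h$ in \eqref{flow} is a function of $X_h$, so it cancels in $\Xi$. Also $\mc E_h/\mc E_t=1+\alpha(X_h-X_t)+O(h)$ in $L^4$, uniformly for $t\le h$. Thus
\[
\Xi=\lambda\alpha\int_0^h\Big(\frac thX_h-X_t\Big)dt+O(h^2)\quad\text{in }L^4.
\]
The integral is centered normal with variance $h^3/12$. This proves the upper bound, and shows that $E\Xi^2\sim\lambda^2\alpha^2h^3/12$ and $E\Xi^4\le Ch^6$.

As $h\to0$, both $\Phi_h$ and $\tP_h$ tend to $\phi$ in $L^2$, uniformly for $\phi\le\phi_1$. By the Cauchy--Schwarz inequality, the event omitted on the left of \eqref{var} contributes $o(h^3)$ to $E\Xi^2$. The lower bound follows.
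\end{proof}

\begin{proof}[Proof of Proposition \ref{floor}]
Let $\phi_1=(\phi_0+\bphi)/2$. Take $h_*$ from Lemma \ref{gap}(c), so small that $e^{\lambda h_*}(1+\phi_0)<1+\phi_1$. Given a strategy, replace each $\psi_k$, $k\ge1$, by $\psi_k\wedge(\psi_{k-1}\vee h_*)$. This inserts the time $h_*$ when $h_*<\tau$ and leaves $\tau$ unchanged. We apply Lemma \ref{decomp} to the new sequence.

The process $e^{-\lambda\psi_k}(1+\hP_k)$ is a nonnegative $(\mc H_k)$-martingale, and $\mc H_0=\sigma(N)$. By the maximal inequality, the event
\[
\Gamma\triangleq\{\hP_k\le\phi_1\text{ for all $k$ with }\psi_k\le h_*\}
\]
satisfies $P(\Gamma\mid N)\ge1-e^{\lambda h_*}(1+\phi_0)/(1+\phi_1)>0$.

On $\Gamma\cap\{\tau\le h_*\}$, the terminal term in \eqref{sum} is at least $C^{-1}$. On $\Gamma\cap\{\tau>h_*\}$, the interval $[0,h_*]$ is divided into at most $N_{h_*}+1$ gaps. The cubes of their lengths sum to at least $h_*^3(N_{h_*}+1)^{-2}$. Lemma \ref{gap}(c) and Jensen's inequality now give
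\[
\mc R(\tau)\ge C^{-1}E\big[(N_{h_*}+1)^{-2}\big]\ge C^{-1}(\mu h_*+1)^{-2}.\qedhere
\]
\end{proof}

\section{PROOFS FROM SECTION 4}\label{p4}

\begin{proof}[Proof of Lemma \ref{key}]
We drop the superscript $\pm$. We will choose $b_*$ after $M$ and $p$, so large that $M\epsilon\le1/30$ and $p\le\sqrt b$ on $[b_*-1,\infty)$. Under these two conditions all implied constants below are absolute. In particular, they do not depend on $M$ or $p$. Put $H=m(b,u)(1+z^2)$.

\textbf{Step 1.} \emph{Taylor expansion.} We have $u\partial_uz=-\epsilon$ and $\partial_bz=(z+a)\epsilon'/\epsilon$. Consider the rectangle $[b-1,b]\times[u/3,2u]$, which contains $(b-\theta,u')$ on $A$. By \eqref{eps}, the function $z$ varies by $O(\epsilon)$ on this rectangle, and so stays above $-4$. The function $m$ varies by a bounded factor, with $\partial_b\log m=O(b^{-1/2})$ and $\partial_b^2\log m=O(b^{-3/2})$. Since the derivatives of $\Ai$ are bounded on $[-4,\infty)$, we have throughout the rectangle
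\[
u^k\partial_u^kW=O(H)\quad(0\le k\le4),\qquad
u^2\partial_u^2\partial_bW=O(Hb^{-1/2}),
\]
\[
\partial_b^2W=O(H/b),\qquad m\,\partial_bG=O(H/b).
\]
Consequently, on $A$,
\[
W(b-\theta,u')=\sum_{k=0}^3\frac{(u\xi)^k}{k!}\partial_u^kW(b-\theta,u)+O\big(H(\xi^4+\theta/b)\big).
\]
Both $E\xi^4$ and $P(A^c)^{1/2}$ are $O(\theta^2s^2)$, which is $O(\theta/b)$. By the Cauchy--Schwarz inequality, integrating the polynomial over the whole space instead of $A$ causes an error $O(\theta H/b)$. Its odd terms then vanish. Expanding the two remaining terms in the first variable, we obtain
\begin{equation}\label{taylor}
E[W(b-\theta,u');A]=W+\theta\Big(\frac s2u^2\partial_u^2W-\partial_bW\Big)+O(\theta H/b),
\end{equation}
where the right side is evaluated at $(b,u)$.

\textbf{Step 2.} \emph{The main term.} The Airy equation and the relation $\Lambda'=\epsilon^3/6$ give
\[
u^2\partial_u^2W=m\Big(\epsilon^2z\Ai(z)-\frac G4\Big),\qquad
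\partial_bW=m\Big(\pm\frac pb-\frac{\epsilon^3}6\Big)G+O(H/b).
\]
Substitute $s/2=\frac23\epsilon^3(1+4\epsilon^2z)$. The terms $\epsilon^3G/6$ cancel, leaving
\begin{align*}
\frac s2u^2\partial_u^2W-\partial_bW
&=m\Big(\frac23\epsilon^5z\big(\Ai(z)-G\big)+\frac83\epsilon^7z^2\Ai(z)\mp\frac pbG\Big)+O(H/b)\\
&=\mp\,m\Big(\frac23M\epsilon^6z^2+\frac pbG\Big)+O(H/b).
\end{align*}
Since $\frac23\epsilon^6\ge\frac1{2b}$, it follows from \eqref{taylor} that the left side of \eqref{step} is at least
\[
\frac{\theta m}b\Big(pG+\frac M2z^2-C_0(1+z^2)\Big).
\]

\textbf{Step 3.} \emph{Choice of constants.} With this value of $C_0$, take $M=4(C_0+1)$ and $p=20(C_0+1)$. If $|z|\ge1$, then $Mz^2/2\ge(C_0+1)(1+z^2)$, and $G\ge0$ by assumption. If $|z|\le1$, then $G\ge0.135-1/30>0.1$, so $pG\ge(C_0+1)(1+z^2)$. In both cases \eqref{step} follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{lower}]
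Fix a strategy in $\mathfrak O_B$. Let $\mc L$ be the nonnegative random variable in the last expectation of \eqref{regret}. Define
\[
w(b,u)\triangleq
\begin{cases}
\max\{W^-(b,u),0\}&\text{if }u>0\text{ and }z(b,u)\ge-4,\\
0&\text{otherwise.}
\end{cases}
\]
Put $n=B+b_*+1$ and, in this proof only, $r=\kappa/(n\sqrt\mu)$. The constant $0<\kappa<\min\{D(\phi_0),1/U\}$ will be fixed in Step 2.

\textbf{Step 1.} \emph{An interval without arrivals.} Let $t_0$ be the first time at which $D(\Phi)=r$, and let
\[
\Omega_0\triangleq\{t_0\le1\text{ and $N$ has no jump in }(t_0,t_0+1/\mu]\}\in\mc G_{t_0}.
\]
Since $t_0$ depends only on $X$, we have $P(\Omega_0)\ge e^{-1}P(\Phi_1\ge\bphi)\ge C^{-1}$. On $\Omega_0$, at most $B$ observations are made in $(t_0,t_0+1/\mu]$. On $\Omega_0\cap\{\tau\le t_0\}$, \eqref{quad} gives
\begin{equation}\label{early}
\mc L\ge C^{-1}r^2\ge C^{-1}r^2w(n,1).
\end{equation}

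Now work on $\Omega_1\triangleq\Omega_0\cap\{\tau>t_0\}\in\mc G_{t_0}$. As long as $t_i<\tau$, let $t_{i+1}$ be the first of the times $\psi_k$ which exceeds $t_i$. On $\{\psi_k\le t_i<\psi_{k+1}\}$ it equals the $\mc G_{\psi_k}$-measurable variable $\psi_{k+1}$. Hence $t_{i+1}$ is $\mc G_{t_i}$-measurable. Starting from $b_0=n$, set
\[
y_i=\frac{D(\Phi_{t_i})}r,\qquad
\theta_i=\frac{t_{i+1}-t_i}{s(b_i,y_i)(ry_i)^2},\qquad
b_{i+1}=b_i-\theta_i.
\]
End the construction at the first index $I$ at which one of the following conditions holds, checking them in this order:
\[
\text{(i) }w(b_I,y_I)=0,\qquad\text{(ii) }t_I=\tau,\qquad\text{(iii) }\theta_I>1.
\]
Thus $\{I=i\}\in\mc G_{t_i}$.

For $i\le I\wedge(B+1)$ we have $b_i\ge n-i\ge b_*$. By Lemma \ref{shape}(a), each of the first $I\wedge(B+1)$ steps lasts at most $r^2U^2\le1/(n^2\mu)$. If $I>B+1$, then $t_1,\ldots,t_{B+1}$ would all be observation times in $(t_0,t_0+1/\mu]$, which is impossible. Therefore $I\le B+1$ and $t_I\le2$.

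\textbf{Step 2.} \emph{A submartingale.} Condition on $\mc G_{t_i}$, on the event $\{i<I\}$. Write $x=ry_i\le1$, and take
\[
\xi=-\frac{X_{t_{i+1}}-X_{t_i}}x,\qquad
A=\Big\{\sup_{t_i\le t\le t_{i+1}}|X_t-X_{t_i}|\le\frac x2\Big\}.
\]
Then $\xi$ is centered normal with variance $\theta_is$, and $P(A^c\mid\mc G_{t_i})\le2e^{-1/(8\theta_is)}$. By \eqref{incr}, on $A$,
\[
\Big|\frac{y_{i+1}}{y_i}-1-\xi\Big|\le C\theta_isx\le\frac{C\kappa U\theta_i}n\le\frac{\theta_i}{b_i},
\]
provided $\kappa$ is small enough. This choice does not depend on $\mu$ or $B$.

By Lemma \ref{shape}(a), Lemma \ref{key} applies with the minus sign. Since $w\ge W^-$ on $A$ and $w\ge0$ everywhere,
\[
E[w(b_{i+1},y_{i+1})\mid\mc G_{t_i}]\ge w(b_i,y_i).
\]
As $I$ is bounded and $y_0=1$, we conclude that
\begin{equation}\label{subm}
E[w(b_I,y_I);\Omega_1]\ge P(\Omega_1)\,w(n,1).
\end{equation}

\textbf{Step 3.} \emph{The loss at the last index.} We claim that on $\Omega_1\cap\{I=i\}$,
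\begin{equation}\label{claim}
E[\mc L\mid\mc G_{t_i}]\ge C^{-1}r^2w(b_i,y_i).
\end{equation}
In case (i) there is nothing to prove. Otherwise write $(b,u)=(b_i,y_i)$. Lemma \ref{shape}(a) gives $w(b,u)\le b^{-p}e^{-\Lambda(b)}\sqrt u\le u^2$. In case (ii), the claim follows from \eqref{quad}.

In case (iii), the alarm is not sounded before time $t_i+s(ru)^2$. Since $\epsilon z^2$ is bounded for $-3\le z\le\log b$, the strong Markov property, Lemma \ref{gap}(b) and \eqref{balance} give
\[
E[\mc L\mid\mc G_{t_i}]\ge e^{-2\lambda}\delta_1\big(s(ru)^2,\Phi_{t_i}\big)
\ge C^{-1}r^2b^{-5/4}e^{-\Lambda(b)}\sqrt u.
\]
This proves \eqref{claim}, because $p\ge2$.

Combining \eqref{early}, \eqref{subm} and \eqref{claim}, we get $\mc R(\tau)\ge C^{-1}r^2w(n,1)$. Since $z(n,1)=-a$,
\[
w(n,1)=Ma\,\epsilon(n)\,n^{-p}e^{-\Lambda(n)}.
\]
It remains to note that $\epsilon(n)\ge n^{-1/6}$, $n\le C_0B$ and $\Lambda(n)\le\Lambda(B)+C_0$.
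\end{proof}

\section{PROOFS FROM SECTION 5}\label{p5}

\begin{proof}[Proof of Proposition \ref{upper}]
We bound the right side of \eqref{sum}. All conditioning in this proof is on the past of $(X,N)$. By the recursion in Lemma \ref{decomp}, $\hP_k$ is known in this filtration at time $\psi_k$. Uniformly over the stated range of $B$, we have $rB\to0$ as $\mu\to\infty$. In particular, we may assume that $r<D(\phi_0)\wedge1$.

\textbf{Step 1.} \emph{One observation in a pursuit.} Define $\overline W(b,u)\triangleq W^+(b,u\wedge u_0)$ for $u>0$, and $\overline W(b,u)\triangleq0$ for $u\le0$. By Lemma \ref{shape}(b), $\overline W\ge0$ for $b\ge b_*$.

Suppose that instruction (3) is carried out at $(b,u)$ and leads to $(b-1,u')$. Then $b\ge b_*+1$ and $e^{-\Lambda(b)}<u\le u_0/2$. Hence $-a\le z\le\epsilon\Lambda(b)\le\epsilon^{-2}$ by \eqref{eps}. Let $\xi$ be the increment of $-X$ over the wait, divided by $ru$. It is centered normal with variance $s$. For large $\mu$, \eqref{incr} gives
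\begin{equation}\label{pert}
\Big|\frac{u'}u-1-\xi\Big|\le Cr\,e^{\alpha r|\xi|}\le b^{-1}e^{|\xi|-1/2}.
\end{equation}
So Lemma \ref{key} applies with the plus sign, $\theta=1$ and $A=\{|\xi|\le1/2\}$. On $A$ we have $0<u'\le u_0$, and thus $\overline W(b-1,u')=W^+(b-1,u')$.

To treat $A^c$, suppose that $u'>0$ and put $y=(u'\wedge u_0)/u$. By Lemma \ref{shape}(b),
\begin{align*}
\overline W(b-1,u')&\le C_0\,m^+(b,u)\sqrt y\,\big(z+a+|\log y|\big)\\
&\le C_0\,m^+(b,u)(1+z^2)\big(1+|u'/u|\big).
\end{align*}
The second moment of $u'/u$ is bounded by \eqref{pert}, and $P(A^c)^{1/2}\le2e^{-1/(16s)}=o(1/b)$. If $b_*$ is large, the contribution of $A^c$ is therefore at most half the right side of \eqref{step}. As $p\ge1$, we obtain
\begin{equation}\label{super}
E\,\overline W(b-1,u')\le\overline W(b,u)-\tfrac12e^{-\Lambda(b)}\sqrt u.
\end{equation}
By Lemma \ref{gap} and \eqref{balance}, the costs of this gap satisfy
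\begin{equation}\label{costs}
\delta_1\le Cr^2e^{-\Lambda(b)}\sqrt u,\qquad\delta_2\le Cr^6.
\end{equation}

\textbf{Step 2.} \emph{A whole pursuit.} We show that, given the past, a pursuit ends in a new patrol with probability at most $1/2$. We also show that its expected undiscounted contribution to \eqref{sum}, including the terminal term, is at most
\begin{equation}\label{pursuit}
C\big(\mu^{-1}B^{p+2}e^{-\Lambda(B)}+B^7\mu^{-3}\big).
\end{equation}
If $B\le b_*+1$, the alarm is sounded at once. By \eqref{quad} this costs at most $Cr^2\le C/\mu$, so both statements hold.

Let $B>b_*+1$, and put $f(b)\triangleq b^pe^{-\Lambda(b)}\epsilon(b)$. If $b_*$ is large, then $f$ is decreasing and $b^p\epsilon\ge1$ on $[b_*,\infty)$. By Lemma \ref{shape}(b) and \eqref{u1}, the pursuit starts with
\[
\overline W\le\tfrac12f(B-1)\sqrt{u_0/2}.
\]
If it ends by instruction (1), then at that moment $\overline W\ge f(B-1)\sqrt{u_0/2}$. By \eqref{super}, $\overline W$ is a nonnegative supermartingale along the pursuit. This outcome therefore has probability at most $1/2$.

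If the pursuit ends with the alarm, then $(u^+)^2\le C_0\overline W(b,u)$. For $u\le0$ this is trivial. For $0<u\le e^{-\Lambda(b)}$ it holds because $u^2\le e^{-\Lambda(b)}\sqrt u\le f(b)\sqrt u$. For $b=b_*$ it holds because $f(b_*)$ is an absolute constant. By \eqref{quad}, the terminal term is thus at most $Cr^2\overline W(b,u)$.

Sum \eqref{super} along the pursuit and use \eqref{costs}. The terminal term and the costs $\delta_1$ together have expectation at most $Cr^2f(B-1)$. The costs $\delta_2$ add up to at most $CBr^6$. Since $r=C_0B/\sqrt\mu$, this proves \eqref{pursuit}.

\textbf{Step 3.} \emph{A patrol.} Write $y=\sqrt\mu\,D(\hP)$. Each gap in a patrol starts with $y>YB$ and with a stock of at most $B-1$. Given the past, its length $h$ has the Erlang distribution with rate $\mu$ and some order $1\le k\le B$, and is independent of the future increments of $X$. Every gap after the first in a patrol has $k=1$.

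We have $x^2/(2h)\ge x\sqrt\mu-\mu h/2$ and $E[he^{\mu h/2}]=k2^{k+1}/\mu$. For large $\mu$, Lemma \ref{gap} therefore gives
\begin{equation}\label{patrolgap}
\begin{split}
E\,\delta(h,\hP)&\le C\mu^{-1}k2^k\big(e^{-y}+e^{-\sqrt\mu}\big)+Ck^3\mu^{-3}\\
&\le C\big(\mu^{-1}4^ke^{-y}+k^3\mu^{-3}\big).
\end{split}
\end{equation}
Since $Y\ge8$, the first gap costs at most $C(\mu^{-1}e^{-4B}+B^3\mu^{-3})$.

For the later gaps, consider $F\triangleq e^{-y/2}\wedge1$. If such a gap changes $F$ to $F'$, then \eqref{below} and \eqref{Y} show that, for large $\mu$,
\[
\frac{EF'}F\ge E\Big[\exp\Big\{\frac{\sqrt\eta Z}2-\frac{\alpha\eta}{4\sqrt\mu}\Big\}\wedge e^{Y/2}\Big]\ge\frac98.
\]
Because $0\le F\le1$, telescoping shows that the expected sum of $F$ over the starting points of these gaps is at most $8$. The expected sum of $e^{-y}$ over them is then at most $8e^{-YB/2}\le8e^{-4B}$. By \eqref{patrolgap}, the expected contribution of one patrol to \eqref{sum} is at most
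\begin{equation}\label{patrol}
C\big(\mu^{-1}e^{-4B}+B^3\mu^{-3}\big),
\end{equation}
apart from a charge $C\mu^{-3}e^{-\lambda\psi_i}$ for each of its gaps $[\psi_i,\psi_{i+1}]$.

\textbf{Step 4.} \emph{Summation.} By Step 2, the expected numbers of patrols and of pursuits are each at most $2$. The $i$th observation cannot precede the $i$th arrival, so
\[
E\sum_{0\le i<\nu}e^{-\lambda\psi_i}\le\sum_{i\ge0}\Big(\frac\mu{\mu+\lambda}\Big)^i=1+\frac\mu\lambda.
\]
The charges left over in Step 3 therefore total at most $C\mu^{-2}$. Add to this twice \eqref{pursuit} and twice \eqref{patrol}. Since $B^7\le C\mu$ and $e^{-4B}\le C_0e^{-\Lambda(B)}$, the proposition follows.
\end{proof}

\section*{REFERENCES}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}

\item Banerjee, T. and Veeravalli, V. (2012). Data-Efficient Quickest Change Detection with On--Off Observation Control, \emph{Sequential Analysis} 31: 40--77.

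\item Bartroff, J. (2006). Optimal Multistage Sampling in a Boundary-Crossing Problem, \emph{Sequential Analysis} 25: 59--84.

\item Bayraktar, E., Ekstr\"om, E., and Guo, J. (2022). Disorder Detection with Costly Observations, \emph{Journal of Applied Probability} 59: 338--349.

\item Bayraktar, E. and Kravitz, R. (2015). Quickest Detection with Discretely Controlled Observations, \emph{Sequential Analysis} 34: 77--133. arXiv:1212.4717.

\item Clark, J. and Cameron, R. (1980). The Maximum Rate of Convergence of Discrete Approximations for Stochastic Differential Equations, in \emph{Stochastic Differential Systems}, pp.\ 162--171, Berlin: Springer.

\item Dalang, R. and Shiryaev, A. (2015). A Quickest Detection Problem with an Observation Cost, \emph{Annals of Applied Probability} 25: 1475--1512.

\item Dayanik, S. (2010). Wiener Disorder Problem with Observations at Fixed Discrete Time Epochs, \emph{Mathematics of Operations Research} 35: 756--785.

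\item Dupuis, P. and Wang, H. (2002). Optimal Stopping with Random Intervention Times, \emph{Advances in Applied Probability} 34: 141--157.

\item Dupuis, P. and Wang, H. (2005). On the Convergence from Discrete to Continuous Time in an Optimal Stopping Problem, \emph{Annals of Applied Probability} 15: 1339--1366.

\item Elvey Price, A., Fang, W., and Wallner, M. (2021). Compacted Binary Trees Admit a Stretched Exponential, \emph{Journal of Combinatorial Theory, Series A} 177: 105306.

\item Geng, J., Bayraktar, E., and Lai, L. (2014). Bayesian Quickest Change-Point Detection with Sampling Right Constraints, \emph{IEEE Transactions on Information Theory} 60: 6474--6490.

\item Hoel, H. and Ragunathan, S. (2024). Higher-Order Adaptive Methods for Exit Times of It\^o Diffusions, \emph{IMA Journal of Numerical Analysis} 44: 2821--2863.

\item M\"uller-Gronbach, T. (2004). Optimal Pointwise Approximation of SDEs Based on Brownian Motion at Discrete Points, \emph{Annals of Applied Probability} 14: 1605--1642.

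\item Neuenkirch, A., Sz\"olgyenyi, M., and Szpruch, L. (2019). An Adaptive Euler--Maruyama Scheme for Stochastic Differential Equations with Discontinuous Drift and Its Convergence Analysis, \emph{SIAM Journal on Numerical Analysis} 57: 378--403.

\item Newman, D. (1964). Rational Approximation to $|x|$, \emph{Michigan Mathematical Journal} 11: 11--14.

\item Olver, F., Lozier, D., Boisvert, R., and Clark, C., editors (2010). \emph{NIST Handbook of Mathematical Functions}, Cambridge: Cambridge University Press.

\item Peskir, G. and Shiryaev, A. (2006). \emph{Optimal Stopping and Free-Boundary Problems}, Basel: Birkh\"auser.

\item Shiryaev, A. (1963). On Optimum Methods in Quickest Detection Problems, \emph{Theory of Probability and Its Applications} 8: 22--46.

\end{list}

\end{document}
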